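# Randomization Beats Gradient Descent in Dimensions Three and Four

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the search for an $\varepsilon$-stationary point of an $L$-smooth function $f:\mathbb R^d\to\mathbb R$ through an oracle that returns exact gradients and no function values. Let $f(x_0)-\inf f\le\Delta$ and $q=\sqrt{\Delta L}/\varepsilon$. Randomization is known to reduce the $O(q^2)$ cost of gradient descent to $O(q^{4/3})$ in the plane. We show that a polynomial saving persists in the next two dimensions. Our zero-error algorithms use

$$\widetilde O\big(q^{18/11}\big)\quad(d=3),\qquad O\big(q^{79/40}\big)\quad(d=4)$$

gradient queries in expectation. The main tool is a fractal percolation of dimension $4/3$, on which line integration recovers relative values at polylogarithmic cost per point. A sublevel set that avoids this sample can have large volume, but it has small Hausdorff content and can be enclosed without being traversed. Together with a known lower bound for $d\ge6$, these results leave five as the only fixed dimension in which it is undecided whether gradient descent has the optimal exponent among randomized gradient-only methods.

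## 1 Introduction

Can a method that never sees a function value outrun gradient descent outside the plane? For a function with $L$-Lipschitz gradient and initial gap at most $\Delta$, gradient descent finds a point with $\|\nabla f\|\le\varepsilon$ in $O(q^2)$ queries, where

$$q:=\frac{\sqrt{\Delta L}}{\varepsilon}.$$

No deterministic gradient-only method does better, in any dimension (Chewi et al., 2023). Randomized methods need only $O(q)$ queries on the line (Chewi et al., 2023), and Li showed that $O(q^{4/3})$ suffice in the plane.

Li's algorithm recovers the values on a cut by stratified integration and uses them to shrink a trap. In $\mathbb R^d$, the net on a single cut has about $q^{d-1}$ points, so the saving is gone at $d=3$. With function values one can avoid full cuts by sampling random points and moving to the lowest. Without them, scattered points are expensive, because each must be tied to the others by a long line integral.

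Our approach rests on one design rule:

> *sample on a random set whose integration cost is the same at every scale.*

Take a grid with about $t^d$ cells, fine enough that $f$ is affine on each cell to the required accuracy. Carrying a value across $s$ cells costs about $s^{4/3}$ queries. A set that meets $n_s$ dyadic cubes of size $s$ can therefore be evaluated at cost about $\sum_s n_ss^{4/3}$. For a random fractal of dimension $4/3$ and density $1/h$, every term is at most about $t^d/h$, which is the expected number of points.

Such a sample meets every set whose Hausdorff content in dimension $\sigma=d-4/3$ is of order at least $h$. A set of smaller content can be surrounded by a surface of about $h^{(d-1)/\sigma}$ cells. In dimension three the two costs balance when

$$\frac{t^3}{h}=h^{6/5},\qquad\text{that is,}\qquad h=t^{15/11},\quad \frac{t^3}{h}=t^{18/11}. \tag{1.1}$$

At the outermost scale, $t$ equals $q$ up to logarithms.

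Our main result, Theorem 5.1, gives zero-error gradient-only algorithms with expected cost $\widetilde O(q^{18/11})$ for $d=3$ and $O(q^{79/40})$ for $d=4$. The assumptions are those of Li's planar theorem. The table compares exponents of $q$.

| $d$ | Gradients only, published | Gradients only, this paper | With function values |
|---|---|---|---|
| 2 | $4/3$ | | $1$ |
| 3 | $2$ | $18/11\approx1.636$ | $(\sqrt{13}-1)/2\approx1.303$, sharp |
| 4 | $2$ | $79/40=1.975$ | at most $1.605$ |
| 5 | $2$ | | at most $1.893$ |
| $\ge6$ | $2$, sharp | | $2$, sharp |

The proof has three components. The first is the fractal sample. The second is an exploration of the sublevel set that absorbs a dyadic cube whenever the set becomes crowded inside it, and afterwards looks only at that cube's boundary. Together they give a procedure that leaves a large ball without increasing $f$. The third component is a schedule for this procedure. In dimension three a recursion suffices. In dimension four the balance (1.1) gives an exponent above two, so we locate the crowded parts of the sublevel set in advance and resample them at higher accuracy.

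**Relation to gradient-only search.** The integration estimate and the final restart argument come from Li, who asked what could replace a path in higher dimension. Zhou, Sugiyama and Suzuki (2026) also obtain the planar exponent $4/3$, and $\widetilde O(q^{d-1})$ for $d\ge3$. Zhou, Liu and Suzuki (2026) give a gradient-only saving for $\beta$-Hölder gradients when $d<2+1/\beta$, which for Lipschitz gradients means $d\le2$.

**Relation to search with function values.** The closest work is Ou, Paudice and Wang (2026), the source of the last column of the table for $d\ge3$. Their single-grid method samples uniformly, descends briefly, and explores a component of low vertices. Sun and Bao (2026) use the same pattern with a second-order oracle. Proposition 4.3 shares that outline. Ou et al. also test for low vertices at successive scales, as our four-dimensional schedule does. What we add is a sample that is affordable without values and an exploration that copes with the large sets it can miss.

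Warm starts go back to Aldous (1983) and Vavasis (1993). Alternating cuts with descent is due to Bubeck and Mikulincer (2020), and our trap condition is the unreachability condition of Hollender and Zampetakis (2025).

**Relation to random fractals.** Lemma 3.2 is a discrete form of Frostman's lemma (see Mattila, 1995). Lemma 3.3(a) is the classical second-moment bound for percolation on trees (Hawkes, 1981; Lyons, 1992). We include their short proofs.

**Scope.** We do not improve the planar exponent, and we do not claim that either new exponent is optimal. Gradients are exact, $L$ and $\Delta$ are known, queries may be nonlocal, and computation is free.

**Organization.** Section 2 sets up moves and traps. Section 3 constructs the sample, and Section 4 uses it to escape from a ball. Section 5 proves the main theorem. Section 6 discusses the limits of the method.

## 2 The oracle model and moves inside a trap

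**Assumption 2.1 (Gradient-query model).** Let $d\in\{3,4\}$. The algorithm receives $x_0\in\mathbb R^d$ and $L,\Delta,\varepsilon>0$.

- (A1) The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient in the Euclidean norm.
- (A2) $f(x_0)-\inf f\le\Delta$.
- (A3) A query at any point $x$ returns $\nabla f(x)$ and nothing else.
- (A4) Only queries are charged, and the output must be a queried point.

Replacing $f$ by $x\mapsto L\varepsilon^{-2}f(x_0+\varepsilon x/L)$, we assume

$$L=\varepsilon=1,\qquad x_0=0,\qquad f(0)-\inf f\le N:=q^2.$$

We take $N$ larger than an absolute constant and put $\Lambda=\log N$. The notation $A\lesssim B$ means $A\le\Lambda^CB$ for an absolute constant $C$.

Two conventions apply throughout.

*Halting.* The run halts successfully as soon as any query returns a gradient of norm at most one. A claim that a procedure returns a point always means "unless the run halts first". To force success, it is therefore enough to request an impossible decrease.

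*Faults.* Section 3 defines two kinds of random draw and a bad outcome for each, called a fault. Given the past, a draw is faulty with probability at most $N^{-10}$. Until Section 5.3, all guarantees and query counts refer to the run up to its first fault.

### 2.1 Moves and traps

**Definition 2.2.** For $\lambda\in[1/8,1/4]$, let

$$\varphi_{x,\lambda}(y)=f(y)-f(x)+\lambda\|y-x\|.$$

A point $y$ is a *$\lambda$-move* from $x$ if $\varphi_{x,\lambda}(y)\le0$. The move has *depth* $D$ if $\varphi_{x,\lambda}(y)\le-D$. A pair $(\Omega,x)$ with $x\in\Omega\subseteq\mathbb R^d$ is a *$\lambda$-trap* if $\varphi_{x,\lambda}>0$ on $\partial\Omega$.

The pair $(\mathbb R^d,x)$ is always a trap, and a $\lambda$-trap is a $\lambda'$-trap for $\lambda'\ge\lambda$. The triangle inequality gives

$$\varphi_{x,\lambda}(z)\le\varphi_{x,\lambda}(y)+\varphi_{y,\lambda}(z). \tag{2.1}$$

Thus a $\lambda$-move of depth $D$ lowers every potential $\varphi_{x,\lambda}$ by at least $D$. Also, if $y\in\Omega$ and $\varphi_{x,\lambda}>\varphi_{x,\lambda}(y)$ on $\partial\Omega$, then $(\Omega,y)$ is a $\lambda$-trap.

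**Lemma 2.3 (Gradient descent stays in a trap).** *From a $\lambda$-trap $(\Omega,x)$, $\lceil4D\rceil$ gradient steps produce a $\lambda$-move of depth $D$ inside $\Omega$. Every point on their polygonal path is a $\lambda$-move from $x$.*

*Proof.* Let $g=\nabla f(y)$ with $\|g\|>1$, and let $0\le r\le1$. Smoothness gives $f(y-rg)\le f(y)-r\|g\|^2/2$. Hence

$$\varphi_{y,\lambda}(y-rg)\le-r\big(\|g\|^2/2-\|g\|/4\big)\le-r/4.$$

By (2.1), each step lowers $\varphi_{x,\lambda}$ by at least $1/4$, and $\varphi_{x,\lambda}\le0$ along the path. The path therefore never meets $\partial\Omega$. $\square$

### 2.2 Dyadic geometry

A *dyadic cube* of side $R$ is a set $R(k+[0,1)^d)$, where $k\in\mathbb Z^d$ and $R$ is a power of two. For such a cube $P$, let $P^*$ be the concentric cube of side $3R$. It is a union of $3^d$ dyadic cubes of side $R$, and $P'\subseteq P$ implies $(P')^*\subseteq P^*$.

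A *chart* is a tuple $(x,\lambda,P,w)$. Here $P\ni x$ is a dyadic cube of side $R\le32N$, and $w\in[1,R/2]$ is a power of two. Within a chart we write

$$\varphi=\varphi_{x,\lambda},\qquad u=w^2,\qquad t=R/w.$$

The *cubes of the chart* are the dyadic cubes in $P^*$ with side between $w$ and $R$. Those of side $w$ are its *cells*. The *size* $s(Q)$ of a dyadic cube is its side divided by $w$. We identify a set of cells with its union. Two cubes *touch* if their closures meet.

## 3 One random fractal meets every set of large rank

### 3.1 Reading cells

**Lemma 3.1 (Values along a dyadic tree).** *When a chart is opened, one can make a random draw that determines a continuous function $\widehat\varphi_c$ on the closure $\bar c$ of each cell $c$. With probability at least $1-N^{-10}$,*

$$|\widehat\varphi_c-\varphi|\le u\quad\text{on }\bar c,\quad\text{for every cell }c. \tag{3.1}$$

*For any adaptively chosen set $\mathcal A$ of cells, computing these functions on $\mathcal A$ takes $\lesssim\operatorname{cost}(\mathcal A)$ queries, where*

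$$\operatorname{cost}(\mathcal A)=\sum_{Q}s(Q)^{4/3}$$

*and the sum is over the cubes of the chart that contain a cell of $\mathcal A$.*

*Proof.* We use stratified integration, as in Li's Lemma 3.1. Split a segment of length $H$ into $n$ equal pieces, and estimate the increment of $f$ on each piece from one uniformly placed gradient. The errors are independent, centered, and bounded by $(H/n)^2$. By Hoeffding's inequality, their sum is $O(H^2n^{-3/2}\sqrt\Lambda)$ with probability at least $1-N^{-20}$.

Join $x$ to the center of each cube of size $t$. Join the center of every smaller cube to the center of its parent. The segment ending at $Q$ has length $O(ws(Q))$, so $n\lesssim s(Q)^{4/3}$ gives error at most $u/(2+2\log_2t)$. Draw the sample locations for all $O(N^4)$ segments when the chart is opened, but query them only when needed.

Summing along a branch estimates $f(z)-f(x)$ within $u/2$ at the center $z$ of a cell. One more query gives $\nabla f(z)$. The linearization error on the cell is at most $dw^2/8\le u/2$. Adding the known term $\lambda\|\cdot-x\|$ defines $\widehat\varphi_c$. $\square$

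A failure of (3.1) is the first kind of fault. To *read* a cell is to compute $\widehat\varphi_c$. Its *score* is $m(c)=\min_{\bar c}\widehat\varphi_c$, and $z(c)$ denotes a minimizer. By (3.1),

$$\varphi\ge m(c)-u\ \text{ on }\bar c,\qquad \varphi(z(c))\le m(c)+u. \tag{3.2}$$

All scores are fixed once the chart is opened, whether or not they are read.

### 3.2 Thin sets and rank

Put $\sigma=d-4/3$. A set $A$ of cells is *thin* if every dyadic cube $Q$ of side at least $w$ contains at most $\lceil s(Q)^\sigma\rceil$ cells of $A$. The cube $Q$ is *full* if equality holds. In particular, each cell of $A$ is full. The *rank* of a set of cells is the largest cardinality of a thin subset.

**Lemma 3.2 (Covering by full cubes).** *Let $A$ be thin. Adding a cell that lies in no full cube preserves thinness. Any disjoint full cubes $Q_l$ satisfy*

$$\sum_ls(Q_l)^p\le|A|^{p/\sigma}\qquad(p\ge\sigma). \tag{3.3}$$

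*Consequently, a set of rank less than $h$ is covered by disjoint dyadic cubes with $\sum_ls(Q_l)^p\le h^{p/\sigma}$ for all $p\ge\sigma$.*

*Proof.* The first claim is immediate from the definition. Each $Q_l$ contains at least $s(Q_l)^\sigma$ cells of $A$, which proves (3.3) for $p=\sigma$. For larger $p$, use $\sum b_l^{p/\sigma}\le(\sum b_l)^{p/\sigma}$. For the last claim, take a maximal thin subset and its maximal full cubes. $\square$

### 3.3 The sample

For $h\ge1$, let $\pi(s)=\min\{1,s^\sigma/h\}$. A *percolation* keeps each cube of size $t$ with probability $\pi(t)$. It then keeps each child of size $s$ of a kept cube with probability $\pi(s)/\pi(2s)$. All choices are independent, so a cube of size $s$ is kept with probability $\pi(s)$.

An *$h$-sample* of a set $E$ of cells consists of the cells of $E$ kept by at least one of $\lceil\Lambda^3\rceil$ fresh independent percolations.

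**Lemma 3.3 (Hitting and cost).** *Let $\mathcal A$ be an $h$-sample of $E$.*

*(a) A fixed subset of $E$ of rank at least $h$ is missed with probability at most $N^{-20}$.*

*(b) Suppose cubes $Q_l$ of the chart cover $E$. Put $V=\sum_ls(Q_l)^d$ and $\mu=\sum_l\pi(s(Q_l))$. Then*

$$\mathbb E\operatorname{cost}(\mathcal A)\lesssim \frac Vh+\mu^{\sigma/d}\,t^{4/3}. \tag{3.4}$$

*Proof.* (a) Choose a thin subset $A$ with $n=|A|\ge h$. Let $Z$ count its cells kept by one percolation, so $\mathbb EZ=n/h$. If the smallest cube of the chart containing two cells has size $s$, both are kept with probability

$$h^{-2}/\pi(s)\le h^{-2}(1+hs^{-\sigma}).$$

This includes equal cells, for which $s=1$. If no cube of the chart contains both, the probability is $h^{-2}$. By thinness, each cell has at most $2s^\sigma$ partners at size $s$. Therefore

$$\mathbb EZ^2\le h^{-2}\big(n^2+2nh(1+\log_2t)\big)=O(\Lambda)\,(\mathbb EZ)^2.$$

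Cauchy–Schwarz gives $\mathbb P(Z>0)\ge c/\Lambda$ for an absolute $c>0$. All the percolations miss $A$ with probability at most $e^{-c\Lambda^2}\le N^{-20}$.

(b) It suffices to treat one percolation and one size $s$. At most $V/s^d$ cubes of size $s$ lie inside some $Q_l$. Their expected contribution is at most

$$\frac V{s^d}\cdot\frac{s^\sigma}h\cdot s^{4/3}=\frac Vh.$$

Any other contributing cube contains a kept $Q_l$. If $Y$ of the $Q_l$ are kept, the number of such cubes is at most

$$\min\{Y,(3t/s)^d\}\le Y^{\sigma/d}(3t/s)^{4/3}.$$

Multiply by $s^{4/3}$ and apply Jensen's inequality with $\mathbb EY=\mu$. $\square$

For each sample, our analysis names at most $N^5$ sets of rank at least $h$, all determined before the sample is drawn. Missing one of them is the second kind of fault.

## 4 A sublevel set of small rank can be enclosed

Fix a chart. Call a set *aligned* if it is a union of dyadic cubes of side $w$. A *mover* is a procedure that takes a $\lambda$-trap $(\Omega,y)$, with $\Omega$ aligned, and returns a $\lambda$-move from $y$ of depth $7u$ inside $\Omega$. By Lemma 2.3, gradient descent is a mover of cost $O(u)$.

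The first operation takes the current point below a given set of cells, by a margin that absorbs the reading error.

**Lemma 4.1 (Lowering).** *Let $\Omega$ be aligned, let $y\in\Omega\cap P^*$, and suppose $\varphi>\varphi(y)$ on $\partial\Omega$. Let $\mathcal A$ be a set of cells in $\Omega$. By reading $\mathcal A$ and the cell of $y$, and calling the mover once, one obtains a point $y'\in\Omega$ with $\varphi(y')\le\varphi(y)$ and a threshold $\theta$. Call a cell low if $m(c)\le\theta$. Then:*

*(a) no cell of $\mathcal A$ is low;*

*(b) $\varphi>\varphi(y')$ on the closure of every cell that is not low;*

*(c) $\varphi(z(c))\le\varphi(y)$ for every low cell $c$;*

*(d) if $\mathcal A$ is a fresh $h$-sample of $E$, the low cells of $E$ have rank less than $h$.*

*Proof.* Let $c_y$ be the cell of $y$. Let $m_*$ be the least score in $\mathcal A\cup\{c_y\}$, attained at $c_*$.

If $m_*\le\widehat\varphi_{c_y}(y)-2u$, jump to $z(c_*)$. There $\varphi\le m_*+u\le\varphi(y)$. The new point lies in $\overline\Omega$ and not on $\partial\Omega$, so it lies in $\Omega$. Otherwise stay at $y$, where $\varphi<m_*+3u$.

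In both cases the current point forms a $\lambda$-trap with $\Omega$. Call the mover to obtain $y'$. By (2.1), $\varphi(y')\le\varphi(y)$ and $\varphi(y')\le m_*-4u$.

Set $\theta=m_*-2u$, which gives (a). On the closure of a cell that is not low, (3.2) gives $\varphi>m_*-3u$, which proves (b). For a low cell,

$$\varphi(z(c))\le m_*-u\le\widehat\varphi_{c_y}(y)-u\le\varphi(y),$$

which proves (c).

For (d), we may assume that $E$ has rank at least $h$. Order its cells by score, and take the shortest initial segment of rank at least $h$. This segment does not depend on the sample, so the sample meets it unless a fault occurs. Every low cell of $E$ precedes every sampled cell. The low cells therefore lie in a strictly shorter initial segment. $\square$

A set of rank less than $h$ may contain about $h^{d/\sigma}$ cells, too many to visit. We surround it instead. The *rim* of a cube $Q$ is the set of cells whose closures meet $\partial Q$. Put $\kappa=1/(3(d-1))$ and

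$$X(h,\tau)=h^{(d-1)/\sigma}+h^{1-\kappa}\tau^{d\kappa}
=\begin{cases}h^{6/5}+h^{5/6}\tau^{1/2},&d=3,\\ h^{9/8}+h^{8/9}\tau^{4/9},&d=4.\end{cases} \tag{4.1}$$

**Lemma 4.2 (Enclosure).** *Let $T\subseteq P$ be a dyadic cube of size $\tau$, and let $1\le h\le\tau^\sigma$. Let $S$ be a set of cells in $T^*$ of rank less than $h$, whose membership can be decided by reading. Given $c_0\in S$, one can find a thin set $A\subseteq S$ containing $c_0$ with the following properties.*

*The union $K$ of its full cubes lies in $T^*$. All rim cells of these cubes inside $T^*$ have been read. No cell of $S$ outside $K$ touches $K$. The number of queries is $\lesssim X(h,\tau)+t^{4/3}$.*

*Proof.* Start with $A=\{c_0\}$. Whenever a cube becomes full, read the part of its rim inside $T^*$. While some rim cell belongs to $S$ and lies in no full cube, add one such cell to $A$.

By Lemma 3.2, $A$ stays thin, so the process ends with $|A|<h$. Every full cube thus has size less than $\tau$ and lies in $T^*$. A cell outside $K$ that touches $K$ belongs to a rim, so at termination it is not in $S$.

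It remains to bound the cost. Full cubes of equal size are disjoint, so (3.3) gives

$$\sum_{Q\text{ full}}s(Q)^{d-1}\lesssim h^{(d-1)/\sigma},\qquad
\sum_{Q\text{ full}}s(Q)\le\sum_{Q\text{ full}}s(Q)^\sigma\lesssim h. \tag{4.2}$$

We count the cubes $U$ of each size $s$ that contain a cell read by this procedure. For $s>\tau$ there are $O(1)$ of them, contributing $O(t^{4/3})$. Now fix $s\le\tau$. Call a full cube *large* if its size is at least $s$, and *small* otherwise. Measure distances in the maximum norm, in units of $w$.

The number of cubes $U$ within distance $10s$ of $c_0$, or of the boundary of a large cube, is

$$O\Big(1+\sum_{Q\text{ large}}(s(Q)/s)^{d-1}\Big).$$

Since $d-1\ge4/3$, their contribution is $\lesssim t^{4/3}+h^{(d-1)/\sigma}$ by (4.2).

Every remaining $U$ touches a small full cube. Trace that cube back in time. Pass to the cell whose insertion made it full, then to the earlier full cube on whose rim that cell was found, and repeat. This gives a chain of touching small full cubes that ends at $c_0$ or at the boundary of a large cube. The chain therefore travels more than $10s$ from $U$, so the small full cubes within distance $10s$ of $U$ have total size at least $s$.

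Each small cube is that close to only $O(1)$ cubes $U$. By (4.2), the number of remaining $U$ is $\lesssim h/s$. It is also at most $(3\tau/s)^d$. Their contribution is thus

$$\lesssim s^{4/3}(h/s)^{1-\kappa}(\tau/s)^{d\kappa}=h^{1-\kappa}\tau^{d\kappa}.$$

Sum over the $O(\Lambda)$ sizes and apply Lemma 3.1. $\square$

We now combine sampling, lowering and enclosure.

**Proposition 4.3 (Escape).** *Open a chart $(x,\lambda,P,w)$, and let $(\Omega,x)$ be a $\lambda$-trap with $\Omega$ aligned. Let $1\le h\le t^\sigma$, and let $V,\mu$ be as in Lemma 3.3 for a cover of $\Omega\cap P^*$. There is a procedure that returns a $\lambda$-move $y\in\Omega$ from $x$ with $\|y-x\|\ge R/2$. It calls the mover $O(\Lambda)$ times, and its expected number of other queries is*

$$\lesssim \frac Vh+\mu^{\sigma/d}t^{4/3}+X(h,t)+t^{4/3}. \tag{4.3}$$

*If the mover is gradient descent and the conclusion $y\in\Omega$ is dropped, the trap inequality is needed only on $\partial\Omega\cap\operatorname{int}P^*$.*

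*Proof.* The current point starts at $x$, and its potential never increases. We return it as soon as it is at distance at least $R/2$ from $x$.

*Step 1: sample.* Apply Lemma 4.1 to an $h$-sample of $\Omega\cap P^*$, and let $y$ be the new point. The set $S$ of low cells in $\Omega$ has rank less than $h$. By Lemma 4.1(b), it contains the cell of $y$.

*Step 2: enclose.* Apply Lemma 4.2 from that cell, with $T=P$. If it reads a cell $c\in S$ whose closure meets $\partial P^*$, return $z(c)$. This point is at distance at least $R-w\ge R/2$ from $x$. It has $\varphi\le0$ by Lemma 4.1(c), and it lies in $\overline\Omega$, so it lies in $\Omega$.

Otherwise put $\Omega'=\Omega\cap K$. We claim that

$$\varphi>\varphi(y)\quad\text{on }\partial\Omega'. \tag{4.4}$$

The inequality holds on $\partial\Omega$. Any other point $z\in\partial\Omega'$ lies in $\partial K\cap\operatorname{int}\Omega$, so every cell whose closure contains $z$ lies in $\Omega$. If $z\in\partial P^*$, any such cell is a rim cell that was read, and it is not low because we did not return. If $z\notin\partial P^*$, one such cell lies outside $K$, and it is not low by Lemma 4.2. In both cases Lemma 4.1(b) gives the claim.

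*Step 3: bisect.* Let $\mathcal Q$ be the family of maximal full cubes. It covers $\Omega'$. Repeat the following round.

Apply Lemma 4.1 in $\Omega'$ to the cells of $\Omega'$ that lie in the rims of $\mathcal Q$. The new point $y$ lies in some $Q\in\mathcal Q$. By parts (a) and (b) of that lemma, $\varphi>\varphi(y)$ on the closures of all those rim cells. Hence $Q$ is not a single cell, and (4.4) holds for $\Omega'\cap Q$. Replace $\Omega'$ by $\Omega'\cap Q$, and $\mathcal Q$ by the children of $Q$.

The largest size in $\mathcal Q$ at least halves in each round, and the selected cube is never a cell. So within $1+\log_2t$ rounds the procedure returns or the run halts.

*Cost.* Lemmas 3.3 and 4.2 account for Steps 1 and 2. Reading the current cell costs $\lesssim t^{4/3}$. The rims in the first round of Step 3 have already been read. Each later round reads the rims of the $2^d$ children of a cube of size at most $h^{1/\sigma}$, at cost $\lesssim h^{(d-1)/\sigma}+t^{4/3}$. This proves (4.3).

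For the last assertion, interrupt gradient descent when its path reaches distance $R/2$ from $x$, as Lemma 2.3 permits. Until the procedure returns, all jump targets and descent paths then lie in $\operatorname{int}P^*$. Only that part of each boundary is used to keep them inside the current region. $\square$

## 5 Randomized search in dimensions three and four

**Theorem 5.1 (Gradient-only search beyond the plane).** *Under Assumption 2.1, there are absolute constants $C,q_0$ such that the following holds for $q\ge q_0$. A randomized algorithm using only exact gradients terminates almost surely and returns a queried point with gradient norm at most $\varepsilon$. Its expected number of queries is at most*

$$B_3=q^{18/11}\log^Cq\quad(d=3),\qquad B_4=Cq^{79/40}\quad(d=4).$$

*For every $\rho\in(0,1/2)$, it uses at most $B_d\log(2/\rho)$ queries with probability at least $1-\rho$.*

**Proof idea.** In dimension three, we use Proposition 4.3 at a slightly smaller scale as its own mover. In dimension four, a single global escape is too expensive, so we make many short ones. A short escape is cheap if a coarse chart shows that the nearby low cells have small rank. Places where this rank is large are few and can be detected from far away. We resample only those places on a finer chart, and after two refinements every place admits a cheap escape.

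Sections 5.1 and 5.2 describe one trial. We show that, absent a fault, it halts after $\lesssim N$ random draws, and we bound its expected cost. Section 5.3 removes the faults.

### 5.1 Dimension three: a recursive schedule

Choose powers of two $R_0\in(16N,32N]$ and $J\in[\Lambda^2,2\Lambda^2)$. Put

$$\eta=\frac1{8\Lambda},\qquad R_j=R_0J^{-j},\qquad\lambda_j=\frac18+j\eta.$$

Let $j_*$ be the largest $j$ with $R_j\ge\Lambda^4$. For $j\le j_*$, let $w_j$ be the largest power of two with $14w_j^2\le\eta R_{j+1}$. For large $N$ we have $j_*\le\Lambda$, $\lambda_j\le1/4$ and $1\le w_j\le R_j/2$. Moreover, $t_j:=R_j/w_j\lesssim\sqrt{R_j}$.

> **Algorithm 1: one trial in $\mathbb R^3$.** Run $\mathrm{Escape}_0(\mathbb R^3,0)$, where $\mathrm{Escape}_j(\Omega,x)$ is defined as follows.
>
> 1. Open the chart $(x,\lambda_j,P,w_j)$, where $P\ni x$ has side $R_j$.
> 2. Run Proposition 4.3 with $h=t_j^{15/11}$. The mover is $\mathrm{Escape}_{j+1}$ if $j<j_*$, and gradient descent if $j=j_*$.

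**The mover is valid.** A $\lambda_j$-trap aligned at side $w_j$ is a $\lambda_{j+1}$-trap aligned at side $w_{j+1}\le w_j$. By downward induction, $\mathrm{Escape}_{j+1}$ returns a $\lambda_{j+1}$-move inside it of length at least $R_{j+1}/2$. This is a $\lambda_j$-move of depth $\eta R_{j+1}/2\ge7w_j^2$, as required.

**Termination.** If $\mathrm{Escape}_0$ returned, it would lower $f$ by at least $R_0/16>N$. This is impossible, so the run halts.

**Query complexity.** Cover $P^*$ by its $27$ cubes of size $t=t_j$. With $h=t^{15/11}\le t^{5/3}$,

$$\frac{t^3}h=h^{6/5}=h^{5/6}t^{1/2}=t^{18/11}.$$

By (4.3), a call at level $j$ has expected cost $\lesssim R_j^{9/11}$, apart from its movers. At level $j_*$ the movers cost $\lesssim1$, because $R_{j_*}<J\Lambda^4$.

There are at most $(C_1\Lambda)^j$ calls at level $j$, for an absolute constant $C_1$. For large $N$ we have $J^{9/11}\ge2C_1\Lambda$. The expected total cost is therefore

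$$\lesssim\sum_{j\le j_*}(C_1\Lambda)^j\big(R_0J^{-j}\big)^{9/11}\le2R_0^{9/11}=O(q^{18/11}). \tag{5.1}$$

The same sum bounds the number of calls, and each call makes two draws.

### 5.2 Dimension four: three stages of sampling

Throughout this subsection, $\lambda=1/4$ and the mover is gradient descent. There are three stages, with the parameters below. An entry $e$ stands for $N^{e/1000}$, and the lengths $R_i,w_i,a_i,v_i$ are rounded down to powers of two.

| Parameter | Role | $i=0$ | $i=1$ | $i=2$ |
|---|---|---|---|---|
| $R_i$ | side of a stage cube | 1000 | 885 | 781 |
| $w_i$ | cell side in its chart | 493 | 436 | 384 |
| $h_i$ | rank bound in its chart | 1041 | 803 | 613 |
| $a_i$ | side of a local cube | 797 | 703 | 703 |
| $k_i$ | rank allowed near a local cube | 696 | 613 | 613 |
| $v_i$ | cell side in a local escape | 392 | 345 | 345 |
| $g_i$ | rank bound in a local escape | 670 | 597 | 597 |

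We will use that $R_i$ and $a_i$ are nonincreasing in $i$, that $k_2=h_2$, and that

$$v_i\le w_i\le a_i\le R_i,\qquad w_{i+1}\le a_i\le R_{i+1},\qquad k_i\le(a_i/w_i)^{8/3},\qquad g_i\le(a_i/v_i)^{8/3}.$$

A *stage-$i$ cube* is a dyadic cube of side $R_i$. It is prepared at most once. Preparation stores a chart, a threshold defining its low cells, a region $E(P)\subseteq P^*$, and the set $S(P)$ of low cells in $E(P)$. The set $S(P)$ is stored implicitly: membership is tested by reading.

> **Algorithm 2: one trial in $\mathbb R^4$.** Start at $y=0$ and repeat the following iteration. Let $P_i$ and $T_i$ be the dyadic cubes of sides $R_i$ and $a_i$ containing $y$.
>
> **Preparation.** If some $P_i$ is unprepared, take the least such $i$.
>
> 1. If $i=0$, set $E(P_0)=P_0^*$. Otherwise read a $k_{i-1}$-sample of $P_i^*$ in the chart of $P_{i-1}$. *Mark* each dyadic cube $T\subseteq P_i$ of side $a_{i-1}$ for which $T^*$ contains a sampled cell of $S(P_{i-1})$. Let $E(P_i)$ be the union of $T^*$ over the marked cubes.
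> 2. Open the chart $(y,1/4,P_i,w_i)$. Apply Lemma 4.1, with $\Omega=\mathbb R^4$, to an $h_i$-sample of $E(P_i)$. Store the threshold and move to the resulting point.
>
> **Local step.** If all three $P_i$ are prepared, let $j$ be the least index in $\{0,1\}$ for which $T_j$ is unmarked. If both are marked, let $j=2$.
>
> 1. In the chart of $P_j$, apply Lemma 4.2 to the low cells in $T_j^*$, starting from the cell of $y$, with rank bound $k_j$. Obtain $K$.
> 2. Open the chart $(y,1/4,T_j,v_j)$. Run Proposition 4.3 with $\Omega=K$ and $h=g_j$, and move to the returned point.

**The local step is valid.** Every iteration makes a $1/4$-move. By (2.1), the potential of a stored chart therefore never increases from one iteration to the next. Lemma 4.1(b) thus remains true for every later current point $y$. In particular, the cell of $y$ in the chart of $P_j$ is low.

Next, $T_j^*\subseteq E(P_j)$. This is clear for $j=0$. For $j>0$, the cube $T_{j-1}$ is marked, and $T_j^*\subseteq T_{j-1}^*$. The low cells in $T_j^*$ are therefore exactly those of $S(P_j)\cap T_j^*$.

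This set has rank less than $k_j$. For $j=2$, this follows from Lemma 4.1(d) and $k_2=h_2$. For $j<2$, it follows from Lemma 3.3(a), because the marking sample missed the set. Each marking sample is used for $O(N^4)$ such sets, all fixed before it is drawn. Hence Lemma 4.2 applies.

Finally, each point of $\partial K\cap\operatorname{int}T_j^*$ lies in the closure of a cell that is not low. Lemma 4.1(b) and (2.1) give $\varphi_{y,1/4}>0$ there. The last assertion of Proposition 4.3 applies, and the local step is a $1/4$-move of length at least $a_j/2$.

**Termination.** A $1/4$-move lowers $f$ by at least a quarter of its length. The polygonal path through the successive current points therefore has length at most $4N$. Put $n_i=N/R_i$. The path meets $O(n_i)$ stage-$i$ cubes, so there are $O(n_i)$ preparations at stage $i$. There are also $O(N/a_j)$ local steps with index $j$. The loop has no other exit, so the run halts within $O(N)$ iterations and $O(N)$ draws.

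**The number of marks.** Write $t_i=R_i/w_i$ and $\tau_i=a_i/w_i$. Fix a prepared stage-$i$ cube $P$, with $i\in\{0,1\}$. By Lemmas 4.1(d) and 3.2, $S(P)$ has a cover by cubes $Q_l$ with

$$\sum_ls(Q_l)^{8/3}\le h_i,\qquad\sum_ls(Q_l)^4\le h_i^{3/2}.$$

A cover cube of size $s>\tau_i$ meets $T^*$ for $O((s/\tau_i)^4)$ dyadic cubes $T$ of side $a_i$. A cover cube of size $s\le\tau_i$ meets $T^*$ for $O(1)$ of them. It can cause such a $T$ to be marked only if it is kept by a percolation of the corresponding sample. Given the past, that has probability $\lesssim s^{8/3}/k_i$.

Each $T$ is tested at most once in the entire trial. The expected number of marked cubes of side $a_i$ inside $P$ is therefore

$$\lesssim M_i:=\frac{h_i^{3/2}}{\tau_i^4}+\frac{h_i}{k_i}. \tag{5.2}$$

Over all stage-$i$ cubes, the expected number is $\lesssim n_iM_i$. With our parameters, $M_0=O(N^{0.3455})$ and $M_1=O(N^{0.190})$.

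**Query complexity.** We list the costs and then evaluate them.

Each preparation calls the mover once, at cost $O(w_i^2)$. For $i\ge1$, its marking sample is covered by $81$ cubes of side $R_i$, and (3.4) bounds its cost. These are rows 1 and 2 of the table below.

At stage zero, the $h_0$-sample and the current cell cost $\lesssim t_0^4/h_0+t_0^{4/3}$ in expectation. At stage $i\ge1$, suppose a preparation produces $b$ marks. Then $E(P_i)$ is covered by $81b$ cubes of side $a_{i-1}$. By (3.4), the sample and the current cell have expected cost

$$\lesssim b\,\frac{(a_{i-1}/w_i)^4}{h_i}+(1+b^{2/3})\,t_i^{4/3}.$$

Sum over the $O(n_i)$ preparations. By (5.2), $\mathbb E\sum b\lesssim n_{i-1}M_{i-1}$. The inequalities of Hölder and Jensen then give $\mathbb E\sum b^{2/3}\lesssim n_i^{1/3}(n_{i-1}M_{i-1})^{2/3}$. This yields rows 3 and 4, whose entries for $i=0$ are the two stage-zero terms above.

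In a local step of index $i$, the enclosure costs $\lesssim X(k_i,\tau_i)+t_i^{4/3}$, which gives row 5. For the escape, cover $K$ by its maximal full cubes. Their sizes in the new chart are multiplied by $w_i/v_i$, so (3.3) gives

$$V\le k_i^{3/2}(w_i/v_i)^4,\qquad\mu\le k_i(w_i/v_i)^{8/3}/g_i.$$

Substituting in (4.3) gives rows 6 to 8, and the movers give row 9.

Each numerical entry is $1000$ times the exponent of $N$, rounded up.

| Row | Expected total cost, up to logarithms | $i=0$ | $i=1$ | $i=2$ |
|---|---|---|---|---|
| 1 | $n_iw_i^2$ | 986 | 987 | 987 |
| 2 | $n_i\big((R_i/w_{i-1})^4/k_{i-1}+t_{i-1}^{4/3}\big)$ | none | 987 | 986 |
| 3 | $n_{i-1}M_{i-1}(a_{i-1}/w_i)^4/h_i$ | 987 | 987 | 968 |
| 4 | $\big(n_i+n_i^{1/3}(n_{i-1}M_{i-1})^{2/3}\big)t_i^{4/3}$ | 676 | 868 | 806 |
| 5 | $(N/a_i)\big(X(k_i,\tau_i)+t_i^{4/3}\big)$ | 986 | 987 | 987 |
| 6 | $(N/a_i)\,k_i^{3/2}(w_i/v_i)^4/g_i$ | 981 | 984 | 776 |
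| 7 | $(N/a_i)\big(k_i(w_i/v_i)^{8/3}/g_i\big)^{2/3}(a_i/v_i)^{4/3}$ | 940 | 947 | 855 |
| 8 | $(N/a_i)\big(X(g_i,a_i/v_i)+(a_i/v_i)^{4/3}\big)$ | 979 | 987 | 987 |
| 9 | $(N/a_i)\,v_i^2$ | 987 | 987 | 987 |

No entry exceeds $987$. The expected cost of a trial is therefore

$$\lesssim N^{0.987}=q^{1.974}, \tag{5.3}$$

which is $O(q^{79/40})$ with the logarithms included.

### 5.3 Restarts and zero error

*Proof of Theorem 5.1.* Let $B$ be the bound from (5.1) or (5.3), including its logarithmic factors. It bounds the expected number of queries before the trial halts or first faults. Abandon a trial after $4B$ queries, or if it reaches a state in which its next instruction cannot be carried out.

A trial makes $\lesssim N$ draws before halting or faulting, so a fault occurs with probability less than $1/4$. By Markov's inequality, the probability of exhausting the budget without a fault is at most $1/4$. Each trial therefore halts successfully with probability at least $1/2$.

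Run independent trials until one succeeds. The output is always correct, because its gradient has been observed. The expected number of trials is at most two, and more than $k$ are needed with probability at most $2^{-k}$. Undoing the normalization and adjusting $C$ gives both claims. $\square$

**Corollary 5.2 (Only dimension five remains).** *The smallest dimension in which the randomized gradient-only query exponent equals two is five or six.*

*Proof.* Theorem 5.1 covers $d=3,4$, and lower dimensions follow by adding dummy coordinates. For every fixed $d\ge6$, Ou et al. (2026, Theorem 4) prove that success probability $2/3$ requires $q^2/\log^{O(1)}q$ expected queries in the worst case, even when each query returns both the value and the gradient. $\square$

## 6 What the balance shows

Four costs determine the three-dimensional exponent.

| Task | Cost | Source |
|---|---|---|
| Carrying a value across $s$ cells | $s^{4/3}$ | stratified integration |
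| Meeting every set of rank $h$ | $t^3/h$ | percolation of dimension $4/3$ |
| Surrounding a solid piece | $h^{6/5}$ | rims of full cubes |
| Following a long thin piece | $h^{5/6}t^{1/2}$ | integration across the chart |

The last cost is a weighted geometric mean of the two before it. This is why all three coincide at $h=t^{15/11}$.

**What the result changes.** The advantage of randomization without function values does not depend on cuts being paths. Since deterministic gradient-only methods need $\Omega(q^2)$ queries, the two classes are polynomially separated in every dimension up to four.

**Where the method stops.** The sample cannot be improved within the cost measure of Lemma 3.1. A solid cube of size about $h^{1/\sigma}$ has rank about $h$. A random set that meets each such cube with constant probability visits, on average, a constant fraction of them, so its expected cost is $\Omega(t^d/h)$. A better exponent would have to treat these solid pieces adaptively, as Section 5.2 begins to do.

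Three questions remain.

1. **Does the saving extend to dimension five?** It does with function values. A negative answer would show that withholding values lowers the critical dimension.
2. **What is the exponent in dimension three?** The lower bound of Ou et al. and Theorem 5.1 place it between $(\sqrt{13}-1)/2$ and $18/11$.
3. **What is the planar exponent?** Every chart here pays $t^{4/3}$ for its longest integrals, so this approach does not narrow the interval $[1,4/3]$.

**Conclusion.** The price of a relative value grows like the $4/3$ power of distance. Sampling on a set of the same dimension makes a random warm start affordable, and absorbing crowded cubes makes its guarantee usable. Together these give subquadratic gradient-only search in dimensions three and four.
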